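\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\eps}{\varepsilon}

\title{{\bfseries Eigenvalue Decay and the Size of Adaptive Coarse Spaces for Multiscale Problems under Sharp Moment Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate how many eigenfunctions an adaptive coarse space needs. The setting is a scalar elliptic equation in $d\ge2$ dimensions, linear elements on a quasi uniform mesh of size $h$, and cubical subdomains of side $H$ with overlap $16h\le\delta\le H/4$. The coefficient enters only through the product $\Lambda$ of its $L^p$ mean and the $L^q$ mean of its inverse over the overlap. Suppose that $1/p+1/q\le 2/(d-1)$ and $(d,p,q)\ne(3,1,\infty)$. Then the $m$th singular value of the restriction of locally harmonic functions is at most $2\exp(-c(\delta/H)\Lambda^{-1/2}m^{1/(d-1)})$, uniformly in $h$ and also for the continuous problem. The earlier estimates have at best the exponent $1/d$ and require bounded contrast. In 3D, under the same condition, $O(\Lambda(H/\delta)^2\log^2(1/\eps))$ locally supported coarse functions per subdomain give a multiplicative Schwarz method with convergence factor $\eps\le1/2$, and an additive one with bounded condition number. For all other $(p,q)$ we prove bounds that depend on $h$. Examples on uniform meshes show, for every $(p,q)$, that the decay rate is sharp in the worst case when $\delta$ is comparable to $H$, and that the coarse dimension is sharp for these subdomains when $\eps$ is fixed.
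\end{abstract}

\section{Introduction}
A two level Schwarz method becomes robust for a rough coefficient $\alpha$ once its coarse space contains enough eigenfunctions of local eigenvalue problems. A threshold fixes the convergence rate in advance, but the number of eigenfunctions, and so the cost, is known only afterwards. We bound this number a priori, for linear elements on quasi uniform meshes and cubical subdomains with an overlap of at least sixteen mesh widths. The contrast of $\alpha$ does not appear in the bounds. Its place is taken by the product $\Lambda$ of the $L^p$ mean of $\alpha$ and the $L^q$ mean of $1/\alpha$ over the overlap. In 3D, with overlap comparable to $H$ and $\Lambda$ well below $(H/h)^2$, the worst case number of coarse functions per subdomain needed for a bounded condition number turns out to be of order
\[
\begin{array}{ll}
\Lambda & \text{if } s:=1/p+1/q\le1 \text{ and } p>1,\\[2pt]
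\Lambda\log\big(H^2/(\Lambda h^2)\big) & \text{if } p=1,\ q=\infty,\\[2pt]
\Lambda^{1/s}(H/h)^{2-2/s} & \text{if } s>1.
\end{array}
\]
For example, bounds on the mean squares of $\alpha$ and $1/\alpha$ keep the coarse space bounded as $h\to0$, whereas bounds on their means of any common order below two do not.

Our starting point is the method of Eikeland, Marcinkowski, and Rahman \cite{EMR}. They bound the energy needed to cut off a finite element function at an interface by a weighted mass term on that interface, and they control this term by eigenvalue problems on faces and edges. The lower dimension makes their eigenvalue problems cheap to solve. It also has two analytic benefits: on a surface the eigenvalues grow like $m^{2/(d-1)}$ instead of $m^{2/d}$, and the Sobolev embedding is stronger. We therefore pose a problem of their type on many parallel surfaces across the overlap. Each surface forces a small energy decay on all harmonic functions outside an exceptional space of dimension $m$. The exceptional spaces of different surfaces are unrelated, and removing them all would cost about $m\delta/h$ functions. A determinant argument shows that $2m$ are enough. The surface problems serve only in the analysis. The coarse space itself comes from eigenvalue problems on patches of subdomains.

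Spectral coarse spaces for overlapping methods were developed in, among others, \cite{GE,EGLW,GenEO,HS}. A priori counts of their eigenfunctions usually rest on geometric assumptions, such as a given number of inclusions or quasi monotonicity, cf. \cite{GE,EGLW,PS}. Without such assumptions the central quantities are the singular values $\sigma_m$ of the restriction of harmonic functions to a smaller domain. For bounded contrast, Babu\v{s}ka and Lipton \cite{BL} proved $\sigma_m=O(\exp(-m^{\gamma}))$ for every $\gamma<1/(d+1)$, see \cite{MS} for the discrete case. Ma \cite{Ma} obtained $O(\exp(-cm^{1/d}))$, which is the best bound that we know of. He notes that the exponent $1/(d-1)$ is classical for the Laplacian on concentric balls, by methods that do not adapt to rough coefficients. Such estimates underlie the Schwarz methods of \cite{SMS}, the eigenvalue problems on rings of \cite{ABHS}, and the low rank approximation of Green's functions \cite{BH,Ma}. We prove the exponent $1/(d-1)$, with the sharp dependence on $\Lambda$ and in the sharp range of $(p,q)$.

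Three further ideas are borrowed. Following a Gram determinant along spheres, with the help of eigenvalues on the spheres, is the method of Li and Wang \cite{LW} for counting entire solutions of polynomial growth, cf. also Colding and Minicozzi \cite{CM}. For the continuous problem with bounded contrast the exponent $1/(d-1)$ is implicit in that method, although we have not seen it applied to $\sigma_m$. The use of Sobolev inequalities on spheres for degenerate coefficients is due to Bella and Sch\"affner \cite{BS}, who proved local boundedness and the Harnack inequality for $1/p+1/q<2/(d-1)$. Our count of surface eigenvalues uses the covering argument of Rozenblum \cite{Roz}.

Sections~\ref{sec:problem} and~\ref{sec:schwarz} fix the problem and the two Schwarz methods. Section~\ref{sec:coarse} introduces the eigenvalue problems and the coarse space. The upper bounds are proved in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:lower}.

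\section{Differential problem and its discretization}\label{sec:problem}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral domain, and write $n=d-1$. Let $\mathcal T_h$ be a shape regular, quasi uniform triangulation of $\Omega$ into closed simplices of diameter at most $h$. Let $V_h$ consist of the continuous piecewise linear functions that vanish on $\partial\Omega$, extended by zero to $\mathbb R^d$. The coefficient $\alpha$ is a symmetric positive definite matrix with extreme eigenvalues $\alpha^-\le\alpha^+$; scalar coefficients are a special case. We take $\alpha$ constant on each element, since averaging over elements does not change the stiffness matrix. For $D\subset\mathbb R^d$ put
\[
a_D(u,v)=\int_{D\cap\Omega}\alpha\nabla u\cdot\nabla v\,dx,\qquad \|u\|_D^2=a_D(u,u),
\]
and omit the subscript when $D=\Omega$. The discrete problem asks for $u_h\in V_h$ with $a(u_h,v)=f(v)$ for all $v\in V_h$.

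We fix $1\le p,q\le\infty$ and set $s=1/p+1/q$. The case $(d,p,q)=(3,1,\infty)$ is called the \emph{endpoint}. The pair $(p,q)$ is \emph{admissible} if $s\le2/n$ and we are not at the endpoint. The $L^p$ mean of $g\ge0$ over $D$ is written $[g]_{p,D}=(|D|^{-1}\int_Dg^p)^{1/p}$, with the essential supremum for $p=\infty$.

The positive constants $c$, $C$, and those hidden in $\preceq$ and $\asymp$, depend only on $d$, $p$, $q$, and the regularity of the mesh. We have not tried to make them small. An inequality holds on a linear space \emph{up to $k$ conditions} if it holds on a subspace of codimension at most $k$. The numbers of conditions add when inequalities are combined, and they do not increase under composition with a linear map.

\section{Two level Schwarz methods}\label{sec:schwarz}
\subsection{Geometric setting}
Let $Q_1,\dots,Q_N$ be the closed cubes of a grid of side $H$ that meet $\Omega$. Let $Q_i(\rho)$ be the concentric closed cube of side $H+2\rho$. We assume
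\[
16h\le\delta\le H/4,
\]
and write $Q_i'=Q_i(\delta)$ for the overlapping subdomain and $\Sigma_i=Q_i'\setminus Q_i$ for its overlap. With $\alpha^+$ and $1/\alpha^-$ set to zero outside $\Omega$, define
\begin{equation}\label{eq:Lambda}
\Lambda_i=\max\big\{1,\ [\alpha^+]_{p,\Sigma_i}\,[1/\alpha^-]_{q,\Sigma_i}\big\}.
\end{equation}
For $p=q=\infty$ this is the contrast in the overlap. Nothing is assumed about $\alpha$ away from the overlaps.

We give the cubes the colors $k=1,\dots,2^d$ according to the parities of their grid coordinates. Cubes $Q_i'$ of one color are disjoint, and $Q_i'$ meets $Q_j'$ only if $Q_i$ touches $Q_j$. Let $\mathcal N_i^k$ be the set of $j$ such that the grid coordinates of $Q_j$ and $Q_i$ differ by at most $k$. Put $U_i^k=\bigcup_{j\in\mathcal N_i^k}Q_j'$ and $U_i=U_i^{2^d}$. No point lies in more than $C_d=(2^{d+1}+2)^d$ of the patches $U_i$.

\subsection{Subspaces and Schwarz operators}
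Let $V_i$ consist of the functions in $V_h$ with support in $Q_i'$. It is spanned by nodal basis functions. Let $V_0\subset V_h$ be a coarse space, and let $P_i$ be the $a$-orthogonal projection onto $V_i$. The additive Schwarz operator is
\[
P=P_0+P_1+\dots+P_N .
\]

In the multiplicative method each subdomain leaves out the cubes treated before it. Let $V^{(k)}$ consist of the functions in $V_h$ that vanish at all nodes of the cubes $Q_j$ of color less than $k$. Thus $V^{(1)}=V_h$ and $V^{(2^d+1)}=\{0\}$. For $i$ of color $k$ let $\tilde V_i=V_i\cap V^{(k)}$, with $a$-orthogonal projection $\tilde P_i$. The sum $S_k$ of the $\tilde P_i$ of color $k$ is again an orthogonal projection. Put
\[
T_k=(I-S_{2^d})\cdots(I-S_{k+1}),\qquad T_{2^d}=I .
\]
One sweep through the colors followed by a coarse correction has the error operator
\[
E=(I-P_0)T_0 .
\]

\section{Local eigenvalue problems and the coarse space}\label{sec:coarse}
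\subsection{Harmonic functions and layers}
Let $\mathcal H_i=\{u\in V_h: a(u,v)=0\ \ \forall v\in V_i\}$ be the space of functions that are discrete harmonic in $Q_i'$. The following is the eigenvalue problem of \cite{BL}.

\begin{defn}
On $\mathcal H_i$, taken modulo the functions with $\|u\|_{Q_i'}=0$, consider
\[
a_{Q_i}(\xi,v)=\sigma^2a_{Q_i'}(\xi,v)\qquad\forall v\in\mathcal H_i .
\]
We list the values of $\sigma$ as $1\ge\sigma_{i,0}\ge\sigma_{i,1}\ge\dots\ge0$ and continue the list by zeros.
\end{defn}
Thus $\sigma_{i,m}$ is the smallest error on $Q_i$ with which a space of dimension $m$ approximates all harmonic functions of unit energy on $Q_i'$.

For fixed $i$ and $4h\le\rho\le\delta-4h$, define the surface $\Gamma_\rho=\partial Q_i(\rho)$, the layer $L_\rho=Q_i(\rho+4h)\setminus Q_i(\rho-4h)$, and the weighted mass form
\[
b_\rho(u,v)=h^{d-2}\sum_{\tau\cap\Gamma_\rho\ne\emptyset}\alpha^+_\tau\sum_{x\text{ vertex of }\tau}u(x)v(x).
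\]
The problem $a_{L_\rho}(\xi,v)=\lambda b_\rho(\xi,v)$ is our version of the face eigenvalue problems of \cite{EMR}, for a surface that need not be aligned with the mesh. For $\rho\ge0$ we denote by $\chi_\rho u\in V_h$ the function that equals $u$ at the nodes in $Q_i(\rho)$ and vanishes at all other nodes. It belongs to $V_i$ if $\rho\le\delta-h$.

\subsection{The adaptive coarse space}
We cut off by energy minimization instead of using a partition of unity. For $i$ of color $k$ and $y\in V^{(k)}$, let $W_iy$ be the function of least energy in $\tilde V_i$ that agrees with $y-\tilde P_iy$ at the nodes in $Q_i$. It exists because $\chi_0(y-\tilde P_iy)$ is a competitor, and it is linear in $y$. For $u\in V_h$ define
\begin{equation}\label{eq:yk}
y_1=u,\qquad y_{k+1}=y_k-\sum_{i\text{ of color }k}(\tilde P_iy_k+W_iy_k).
\end{equation}
By induction $y_k\in V^{(k)}$, so that $y_{2^d+1}=0$. For $i$ of color $k$ put $D_iu=T_kW_iy_k$. Applying $T_k$ to (\ref{eq:yk}) gives $T_{k-1}y_k-T_ky_{k+1}=\sum_{i\text{ of color }k}D_iu$, and hence
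\begin{equation}\label{eq:split}
T_0u=\sum_{i=1}^ND_iu .
\end{equation}
Each step of (\ref{eq:yk}), and each factor $I-S_k$, reaches only to neighboring cubes. Therefore $D_iu$ is supported in $U_i$ and depends only on $u$ in $U_i$, and the next problem is local.

\begin{defn}\label{def:coarse}
Let $0<\eps\le1/2$ and $\vartheta=\eps/C_d$. For each $i$, solve the generalized eigenvalue problem for the semidefinite forms $a_{U_i}(\cdot,\cdot)$ and $a(D_i\cdot,D_i\cdot)$, that is, choose a basis of $V_h$ that is orthogonal for both. Select the basis functions $\xi$ with $\|D_i\xi\|>\vartheta\|\xi\|_{U_i}$. The coarse space $V_0(\eps)$ is spanned by the functions $D_i\xi$ for all $i$ and all selected $\xi$.
\end{defn}
The construction does not involve $p$ or $q$, so the estimates below hold for all pairs at once.

\section{Decay, convergence, and dimension estimates}\label{sec:conv}
Let $M=(H/h)^n$, which is the order of the number of nodes along a subdomain boundary. For $t\ge1$ and $1\le m\le M$ define
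\[
\Phi(t)=\begin{cases}t(1+\log t)&\text{at the endpoint},\\ t^{\max\{s,\,2/n\}}&\text{otherwise},\end{cases}
\qquad
\ell(m,\Lambda)=h\sqrt{\Lambda\,\Phi(M/m)} .
\]
The number $\ell$ plays the role of a decay length. For admissible $(p,q)$ it equals $H\sqrt\Lambda\,m^{-1/n}$ and does not depend on $h$. For $\Lambda\ge1$ and $1\le k\le M/m$ we always have
\begin{equation}\label{eq:ell}
\ell(m,\Lambda)\ge Hm^{-1/n}\ge h,\qquad k^{1/n}\ell(km,\Lambda)\le\ell(m,\Lambda)\le k\,\ell(km,\Lambda).
\end{equation}
Let $m(\eps,\Lambda)$ be the least integer $m\in[1,M]$ with $\ell(m,\Lambda)\log(1/\eps)\le\delta$, and $\lfloor M\rfloor$ if there is none. The two main results follow. Both hold in the setting of Sections~\ref{sec:problem} and~\ref{sec:schwarz}, for every coefficient and every pair $(p,q)$.

\begin{thm}\label{thm:decay}
For every $i$ and every integer $1\le m\le M$,
\[
\sigma_{i,m}\le2\exp\big(-c\,\delta/\ell(m,\Lambda_i)\big).
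\]
In particular, if $(p,q)$ is admissible, then
\begin{equation}\label{eq:rate}
\sigma_{i,m}\le2\exp\Big(-c\,\frac{\delta}{H}\,\frac{m^{1/(d-1)}}{\sqrt{\Lambda_i}}\Big).
\end{equation}
\end{thm}

\begin{thm}\label{thm:schwarz}
Let $0<\eps\le1/2$. With the coarse space $V_0=V_0(\eps)$,
\[
\|E\|\le\eps,\qquad \kappa(P)\le4(2^d+1)^2,\qquad \dim V_0\preceq\sum_{i=1}^Nm(\eps,\Lambda_i).
\]
In particular, if $(p,q)$ is admissible, then
\[
\dim V_0\preceq\Big(\frac H\delta\log\frac1\eps\Big)^{d-1}\sum_{i=1}^N\Lambda_i^{(d-1)/2}.
\]
\end{thm}

\begin{remark}
Let $d=3$ and $Y=\delta^2/(\Lambda h^2\log^2(1/\eps))$. If $Y\le1$, then $m(\eps,\Lambda)\asymp(H/h)^2$. If $Y\ge1$, then
\[
m(\eps,\Lambda)\asymp\Lambda\Big(\frac H\delta\log\frac1\eps\Big)^2\times
\begin{cases}1&\text{if }s\le1,\ p>1,\\ 1+\log Y&\text{if }p=1,\ q=\infty,\\ Y^{1-1/s}&\text{if }s>1.\end{cases}
\]
\end{remark}

We prove the theorems after five lemmas. The first two count the small eigenvalues on a surface.

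\begin{lem}\label{lem:cover}
Let $F\subset\mathbb R^n$ be a cube of side $R$, and let $w$ and $\omega$ be bounded measurable functions on $F$ with positive lower bounds. Let $(\hat p,\hat q)$ be admissible and $m\ge1$. For Lipschitz functions $u$ on $F$, up to $Cm$ conditions,
\[
\int_Fwu^2\le K\,R^2m^{-2/n}\,[w]_{\hat p,F}\,[\omega]_{\hat q,F}\int_F\frac{|\nabla u|^2}{\omega}.
\]
Here $C$ depends only on $n$, and $K$ only on $n,\hat p,\hat q$. If $n=2$ and $\hat q=\infty$, then $K\le C\hat p'$, where $\hat p'$ is the exponent conjugate to $\hat p$.
\end{lem}
\begin{proof}
By scaling, let $R=[w]_{\hat p,F}=[\omega]_{\hat q,F}=1$. Let $\nu$ be the measure on $F$ with density $1+w^{\hat p}+\omega^{\hat q}$, where a term with an infinite exponent is omitted. Then $1\le\nu(F)\le3$. Every point of $F$ is the center of a cube of side at most $2$ whose intersection $B$ with $F$ satisfies $\nu(B)=1/m$. The sides of such a box $B$ differ by a factor of at most $2$. By the Besicovitch covering theorem, some of these boxes cover $F$ with overlap bounded in terms of $n$. There are then at most $Cm$ of them. We require $u$ to have mean zero on each.

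Put $\hat s=1/\hat p+1/\hat q$ and $1/r=1/2+1/(2\hat q)$. Then $1/r-1/(2\hat p')=\hat s/2\le1/n$, and $\hat p'=\infty$ occurs only for $n=1$. So the Sobolev--Poincar\'e inequality applies, and together with H\"older's inequality it gives
\begin{align*}
\int_Bwu^2&\le\|w\|_{L^{\hat p}(B)}\|u\|^2_{L^{2\hat p'}(B)}
\le K\|w\|_{L^{\hat p}(B)}|B|^{2/n-\hat s}\|\nabla u\|^2_{L^r(B)}\\
&\le K\|w\|_{L^{\hat p}(B)}|B|^{2/n-\hat s}\|\omega\|_{L^{\hat q}(B)}\int_B\frac{|\nabla u|^2}\omega
\le Km^{-2/n}\int_B\frac{|\nabla u|^2}\omega .
\end{align*}
Now sum over the boxes. For the last claim use $\|u\|_{L^k(B)}^2\le Ck|B|^{2/k}\|\nabla u\|^2_{L^2(B)}$. This holds in the plane for $k\ge2$ and $u$ of mean zero, with an absolute constant, cf. \cite[Lemmas 7.12 and 7.16]{GT}.
\end{proof}

In the next lemmas $i$ is fixed. We drop it from $Q_i$, $Q_i'$, and $\Lambda_i$, and write $\ell=\ell(m,\Lambda)$. Choose positive numbers $A\ge[\alpha^+]_{p,\Sigma_i}$ and $B\ge[1/\alpha^-]_{q,\Sigma_i}$ with $AB=\Lambda$. Let $J=\lfloor\delta/(16h)\rfloor\asymp\delta/h$. A layer $L_\rho$ is called \emph{good} if
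\[
\int_{L_\rho}(\alpha^+)^p\le\frac{4|\Sigma_i|}JA^p\qquad\text{and}\qquad\int_{L_\rho}(1/\alpha^-)^q\le\frac{4|\Sigma_i|}JB^q ,
\]
where a requirement with an infinite exponent is omitted. Among $J$ disjoint layers at least $J/2$ are good. Note that $|\Sigma_i|/J\asymp H^nh$.

\begin{lem}\label{lem:layer}
Let $L_\rho$ be good and $1\le m\le M$. For $u\in V_h$, up to $Cm$ conditions,
\[
b_\rho(u,u)\preceq(\ell/h)^2\|u\|^2_{L_\rho}.
\]
\end{lem}
\begin{proof}
Put $t=M/m$ and $\Gamma=\Gamma_\rho$, so that $(\ell/h)^2=\Lambda\Phi(t)$. All elements within distance $2h$ of $\Gamma$ lie in $L_\rho$. Call such an element \emph{extreme} if $\alpha^+_\tau>At^{1/p}$ or $1/\alpha^-_\tau>Bt^{1/q}$. Since the layer is good, there are $\preceq H^nh/(th^d)=m$ extreme elements. We require $u$ to vanish on them.

For $y\in\Gamma$ let $\mathcal T(y)$ be the set of elements that meet the closed ball of radius $2h$ about $y$ and are not extreme. With maxima taken over $\tau\in\mathcal T(y)$, and equal to zero if this set is empty, define
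\[
w(y)=\max\{A,\max\alpha^+_\tau\},\quad \omega(y)=\max\{B,\max1/\alpha^-_\tau\},\quad g(y)=\max|\nabla u_{|\tau}| .
\]
An element has volume $\asymp h^d$ and belongs to $\mathcal T(y)$ only for $y$ in a part of $\Gamma$ of area $\preceq h^n$. Also $g^2/\omega\le\max\alpha^-_\tau|\nabla u_{|\tau}|^2$. Hence
\begin{equation}\label{eq:weights}
[w]_{p,\Gamma}\preceq A,\qquad[\omega]_{q,\Gamma}\preceq B,\qquad h\int_\Gamma\frac{g^2}\omega\preceq\|u\|^2_{L_\rho},
\end{equation}
and by construction $w\le At^{1/p}$ and $\omega\le Bt^{1/q}$.

Let $\tau$ be an element that is not extreme and contains a point $y_0\in\Gamma$. If $x$ is a vertex of $\tau$ and $y\in\Gamma$ satisfies $|y-y_0|\le h$, then $\alpha^+_\tau\le w(y)$ and $|u(x)|\le|u(y)|+2hg(y)$. We average over these $y$ and sum over $\tau$, to get
\begin{equation}\label{eq:twoterms}
b_\rho(u,u)\preceq h^{-1}\int_\Gamma wu^2+h\int_\Gamma wg^2 .
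\end{equation}
Since $w\omega\le\Lambda t^s\le\Lambda\Phi(t)$, the second term is $\preceq\Lambda\Phi(t)\|u\|^2_{L_\rho}$ by (\ref{eq:weights}).

For the first term we apply Lemma~\ref{lem:cover} on each face of $\Gamma$, with an admissible pair $(\hat p,\hat q)=(\theta p,\theta q)$, $\theta\ge1$. Interpolation between the mean and the pointwise bounds of the weights gives $[w]_{\theta p,\Gamma}[\omega]_{\theta q,\Gamma}\preceq\Lambda t^{s-s/\theta}$. The tangential gradient of $u$ is at most $g$, and $H^2m^{-2/n}=h^2t^{2/n}$. So, up to $Cm$ further conditions,
\[
h^{-1}\int_\Gamma wu^2\preceq K\Lambda\,t^{2/n+s-s/\theta}\|u\|^2_{L_\rho}.
\]
Away from the endpoint take $\theta=\max\{1,ns/2\}$. The power of $t$ is then $\Phi(t)$, and $K\preceq1$. At the endpoint define $\theta$ by $1-1/\theta=1/(2+\log t)$. Then $t^{s-s/\theta}\le e$ and $K\preceq2+\log t$. In both cases the factor is $\preceq\Lambda\Phi(t)$.
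\end{proof}

The next lemma combines the layers without adding up their conditions. It is a discrete form of the determinant argument in \cite{LW}.

\begin{lem}\label{lem:det}
Let $0\le G_0\le G_1\le\dots\le G_J$ be quadratic forms on a finite dimensional space, let $k\ge1$ be an integer, and let $\gamma_r\ge1$. Suppose that for each $r=1,\dots,J$ separately, $G_r\ge\gamma_rG_{r-1}$ holds up to $k$ conditions. Then $G_0\le(\gamma_1\cdots\gamma_J)^{-1/2}G_J$ holds up to $2k$ conditions.
\end{lem}
\begin{proof}
Put $\gamma=\gamma_1\cdots\gamma_J$. If the claim fails, then $G_0-\gamma^{-1/2}G_J$ is positive definite on a subspace of dimension $2k$. Restrict all forms to this subspace, where they are positive definite. Then $\det G_J<\gamma^k\det G_0$. On the other hand, all eigenvalues of $G_r$ relative to $G_{r-1}$ are at least $1$, and by the min-max principle $k$ of them are at least $\gamma_r$. Thus $\det G_r\ge\gamma_r^k\det G_{r-1}$. The product over $r$ gives a contradiction.
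\end{proof}

We write $\|\cdot\|_{\rm in}$ for the energy seminorm on $Q(\delta/2)$, and $\|\cdot\|_{\rm out}$ for that on its complement.

\begin{lem}\label{lem:decay}
Let $X$ be a subspace of $V_h$, let $1\le m\le M$, and put $\zeta=\exp(-c\delta/\ell)$.
\begin{enumerate}
\item[(a)] If $a(u,\chi_\rho u)=0$ for all $u\in X$ and $0\le\rho\le\delta-h$, then $\|u\|_{\rm in}\le\zeta\|u\|_{Q'}$ holds on $X$ up to $Cm$ conditions.
\item[(b)] If $a(u,u-\chi_\rho u)=0$ for all such $u$ and $\rho$, then $\|u\|_{\rm out}\le\zeta\|u\|$ holds on $X$ up to $Cm$ conditions.
\end{enumerate}
Up to $CM$ conditions, both statements hold with $\zeta=0$.
\end{lem}
\begin{proof}
(a) Call an element \emph{cut} if some but not all of its vertices lie in $Q(\rho)$. Cut elements meet $\Gamma_\rho$. By an inverse inequality, the energies of $\chi_\rho u$ and of $u-\chi_\rho u$ on the cut elements are $\preceq b_\rho(u,u)$, as in \cite{EMR}. On every other element $\chi_\rho u$ is either $u$ or zero, and it is $u$ on the elements that meet $Q(\rho-4h)$. So $a(u,\chi_\rho u)=0$ and the Cauchy--Schwarz inequality give
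\begin{equation}\label{eq:cacc}
\|u\|^2_{Q(\rho-4h)}\preceq\|u\|_{L_\rho}\,b_\rho(u,u)^{1/2}.
\end{equation}
Let $G_r(u)=\|u\|^2_{Q(\delta/2+8rh)}$ for $r=0,\dots,J$. The difference $G_r-G_{r-1}$ is the energy on the layer with $\rho=\delta/2+(8r-4)h$. If this layer is good, then (\ref{eq:cacc}) and Lemma~\ref{lem:layer} yield
\[
G_{r-1}\preceq(\ell/h)(G_r-G_{r-1})
\]
up to $Cm$ conditions. We apply Lemma~\ref{lem:det} with $\gamma_r=1+ch/\ell$ for the good layers and $\gamma_r=1$ for the others. This gives $G_0\le(1+ch/\ell)^{-J/4}G_J$ up to $Cm$ conditions. As $h\le\ell$ and $J\asymp\delta/h$, the claim follows.

(b) The same argument gives (\ref{eq:cacc}) with the energy outside $Q(\rho+4h)$ on the left. Let $G_r$ be the energy outside $Q(\delta/2-8rh)$, and continue as in (a).

For the last statement, require $u$ to vanish on the $\preceq M$ elements that meet the surface $\Gamma_\rho$ of the layer with $r=1$. Then $b_\rho(u,u)=0$, and so $G_0(u)=0$.
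\end{proof}

\begin{lem}\label{lem:cutoff}
Let $i$ have color $k$, let $0<\eps\le1/2$, and let $K\ge1$. For $y\in V^{(k)}$,
\[
\|W_iy\|\le(\eps/K)\|y\|_{Q'}
\]
holds up to $C_K\,m(\eps,\Lambda)$ conditions, where $C_K$ depends in addition on $K$.
\end{lem}
\begin{proof}
Put $\zeta=\eps/(4K)$ and $m=j\,m(\eps,\Lambda)$ with an integer $j\ge2$. If $m\le M$, then (\ref{eq:ell}) gives $\exp(-c\delta/\ell)\le\eps^{cj^{1/n}}$, which is at most $\zeta$ once $j$ is large in terms of $K$. If $m>M$, we use the last statement of Lemma~\ref{lem:decay}. In either case that lemma is available with this $\zeta$ and $C_Km(\eps,\Lambda)$ conditions.

Let $z=y-\tilde P_iy$ and $w=W_iy$. Since $\tilde V_i$ consists of functions supported in $Q'$, we have $\|z\|_{Q'}\le\|y\|_{Q'}$. Let $Z$ be the space of functions in $\tilde V_i$ that vanish at the nodes in $Q$. Then $z$ is $a$-orthogonal to $\tilde V_i$, and $w$ is $a$-orthogonal to $Z$ by minimality. For $0\le\rho\le\delta-h$,
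\[
\chi_\rho z\in\tilde V_i,\qquad\chi_\rho(z-w)\in Z,\qquad w-\chi_\rho w\in Z .
\]
So Lemma~\ref{lem:decay}(a) applies to the space of all $z$ and to the space of all $z-w$, and part (b) applies to the space of all $w$. Up to $C_Km(\eps,\Lambda)$ conditions on $y$ we obtain
\[
\|w\|\le\|z\|_{\rm in}+\|z-w\|_{\rm in}+\|w\|_{\rm out}\le2\zeta\|z\|_{Q'}+2\zeta\|w\| .
\]
As $\zeta\le1/4$, this gives $\|w\|\le4\zeta\|y\|_{Q'}$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:decay}]
Lemma~\ref{lem:decay}(a) applies to $X=\mathcal H_i$. Let $C_1\ge1$ be the constant in its number of conditions. If $m\ge C_1$, use the lemma with $m'=\lfloor m/C_1\rfloor$. The min-max principle gives $\sigma_{i,m}\le\exp(-c\delta/\ell(m',\Lambda_i))$, and $\ell(m',\Lambda_i)\le2C_1\ell(m,\Lambda_i)$ by (\ref{eq:ell}). If $m<C_1$, then $\delta/\ell(m,\Lambda_i)\le C_1$, and for small $c$ the claim follows from $\sigma_{i,m}\le1$.
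\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:schwarz}]
We begin with $E$. Expand $u\in V_h$ in the $i$th basis of Definition~\ref{def:coarse}, and let $x_i$ be the sum of the terms that are not selected. Then $D_i(u-x_i)\in V_0$, and $\|D_ix_i\|\le\vartheta\|u\|_{U_i}$ by orthogonality in both forms. From (\ref{eq:split}) and the finite overlap of the patches,
\[
\|Eu\|^2\le\Big\|\sum_iD_ix_i\Big\|^2\le C_d\,\vartheta^2\sum_i\|u\|^2_{U_i}\le\eps^2\|u\|^2 .
\]

Next, $I-E=P_0+(I-P_0)\sum_kT_kS_k$, and $\|E\|\le1/2$. Hence $\|u\|/2\le\|P_0u\|+\sum_k\|S_ku\|$. Since $\tilde V_i\subset V_i$, we get
\[
\|u\|^2\le4(2^d+1)\Big(\|P_0u\|^2+\sum_{i\ge1}\|\tilde P_iu\|^2\Big)\le4(2^d+1)\,a(Pu,u).
\]
Grouped by colors, $P$ is a sum of $2^d+1$ orthogonal projections, so $a(Pu,u)\le(2^d+1)\|u\|^2$. This proves the bound on $\kappa(P)$.

It remains to count the selected functions. Write $m_j=m(\eps,\Lambda_j)$. We claim that for all $i$ and $1\le k\le2^d$,
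\begin{equation}\label{eq:induct}
\|y_k\|_{Q_i'}\preceq\|u\|_{U_i^{k-1}}\qquad\text{up to }C\sum_{j\in\mathcal N_i^{k-1}}m_j\text{ conditions on }u .
\end{equation}
This is clear for $k=1$. In (\ref{eq:yk}) only the terms with index $j\in\mathcal N_i^1$ are nonzero on $Q_i'$. For each of them $\|\tilde P_jy_k\|\le\|y_k\|_{Q_j'}$, and by Lemma~\ref{lem:cutoff} also $\|W_jy_k\|\le\|y_k\|_{Q_j'}$ up to $Cm_j$ conditions. So (\ref{eq:induct}) for $k$ and all $j\in\mathcal N_i^1$ implies (\ref{eq:induct}) for $k+1$ and $i$. There are at most $2^d$ steps, so the constants stay bounded.

Let $i$ have color $k$. By Lemma~\ref{lem:cutoff} and (\ref{eq:induct}),
\[
\|D_iu\|\le\|W_iy_k\|\le(\eps/K)\|y_k\|_{Q_i'}\le C(\eps/K)\|u\|_{U_i}.
\]
We fix $K$ so that $C/K\le1/C_d$. Then $\|D_iu\|\le\vartheta\|u\|_{U_i}$ holds up to $C\sum_{j\in\mathcal N_i^{2^d}}m_j$ conditions. This inequality fails for every nonzero combination of selected functions, so their number is at most the number of conditions. Summation over $i$ completes the proof.
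\end{proof}

The estimate (\ref{eq:rate}) passes to the continuous problem, where $\alpha$ may be unbounded and degenerate.

\begin{cor}\label{cor:cont}
Let $Q$ be a cube of side $H$, let $Q'=Q(\delta)$ with $0<\delta\le H/4$, and let $(p,q)$ be admissible. Let $\alpha$ be integrable and almost everywhere positive definite on $Q'$, with $\Lambda<\infty$ defined as in (\ref{eq:Lambda}). Let $\mathcal H$ consist of the $u\in W^{1,1}(Q')$ that are limits in energy of functions smooth up to the boundary, and that satisfy $a_{Q'}(u,v)=0$ for all Lipschitz $v$ vanishing on $\partial Q'$. Then, for $m\ge1$, every subspace of $\mathcal H$ of dimension $m+1$ contains $u\ne0$ with
\[
\|u\|_Q\le2\exp\big(-c(\delta/H)\Lambda^{-1/2}m^{1/(d-1)}\big)\|u\|_{Q'}.
\]
\end{cor}
\begin{proof}
Otherwise the strict reverse inequality holds for all nonzero functions in such a subspace. It then survives any perturbation of a basis that is small in energy. Let $\Omega$ be a larger cube, extend $\alpha$ by the identity, and take uniformly regular meshes aligned with $Q$ and $Q'$. Averaging $\alpha$ over the elements changes neither $a_Q$ nor $a_{Q'}$ on $V_h$, and by Jensen's inequality it does not increase $\Lambda$.

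For each basis function $u$, interpolation of smooth approximations gives $v_h\in V_h$ with $\|u-v_h\|_{Q'}\to0$ as $h\to0$. Let $V_i$ and $P_i$ refer to $Q'$. Since $u$ is orthogonal to $V_i$, we have $\|P_iv_h\|\le\|u-v_h\|_{Q'}$. So the discrete harmonic functions $v_h-P_iv_h$ also tend to $u$. For small $h$ this contradicts (\ref{eq:rate}).
\end{proof}

\begin{remark}
If the load $f$ vanishes on $V_i$, then $u_h\in\mathcal H_i$. Let $(p,q)$ be admissible. By Theorem~\ref{thm:decay} and the last statement of Lemma~\ref{lem:decay}, the map from such loads to $u_h$ on $Q_i$ has an approximation of rank
\[
O\big(\Lambda_i^{(d-1)/2}(H/\delta)^{d-1}|\log\eps|^{d-1}\big)
\]
with energy error at most $\eps\|u_h\|$. The ranks proved for Green's functions with bounded contrast grow like $|\log\eps|^{d+1}$ in \cite{BH} and like $|\log\eps|^d$ in \cite{Ma}.
\end{remark}

\section{Channel coefficients and lower bounds}\label{sec:lower}
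We report no computations. Instead we analyze channels that cross the subdomain faces, as in the experiments of \cite{EMR}, and show that they attain our bounds.

In this section $\Omega=(0,1)^d$ is divided into small cubes of side $h$, and each of them is divided into $d!$ simplices in the standard way, by ordering the coordinates. Using the side instead of the diameter changes $\ell$ only by a bounded factor. We assume that $1/H\ge3$, $H/(4h)$, and $\delta/h$ are integers.

\begin{thm}\label{thm:lower}
Let $1\le p,q\le\infty$, let $\Lambda\ge C$, and let $m$ be an integer with $1\le m\le cM$. Write $\ell=\ell(m,\Lambda)$.
\begin{enumerate}
\item[(i)] There is a scalar coefficient with all $\Lambda_i\le\Lambda$ such that $\sigma_{i,m}\ge c\exp(-CH/\ell)$ for every $Q_i$ that does not touch $\partial\Omega$.
\item[(ii)] There is a scalar coefficient with all $\Lambda_i\le\Lambda$ such that $\kappa(P)\ge c(\ell/\delta)^2$ for every coarse space $V_0\subset V_h$ of dimension at most $mN$, whether local or not.
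\end{enumerate}
\end{thm}
Part (i) matches Theorem~\ref{thm:decay} when $\delta\asymp H$. By part (ii) and (\ref{eq:ell}), a coarse space with $m\le m(1/2,\Lambda)/j$ functions per subdomain has $\kappa(P)\ge cj^{2/n}$ for large $j$. Thus the dimension in Theorem~\ref{thm:schwarz} has the right order for fixed $\eps$. If $(p,q)$ is not admissible, then $\ell\to\infty$ as $h\to0$ with $m$ and $\Lambda$ fixed. So mesh independent estimates hold exactly for the admissible pairs.

The proof needs one lemma on the cross section of the channels. Write $x=(x',x_d)$. Let $F$ be the horizontal cross section of a grid cube, and $F_0$ the concentric cube of side $H/2$.

\begin{lem}\label{lem:wires}
Under the assumptions of Theorem~\ref{thm:lower}, there are $4m$ mesh aligned cubical cells in $F_0$ with disjoint interiors, and a function $\beta>0$ on $F$, with the following properties. The function $\beta$ is constant on the small cubes and equals $1$ outside the cells. Its $H$-periodic extension $\alpha(x)=\beta(x')$ satisfies $\Lambda_i\le\Lambda$ for all $i$. Each cell contains a mesh aligned cube $K$ and the support of a finite element function $f$ such that
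\begin{equation}\label{eq:wire}
f=1\text{ on }K,\qquad\int_F\beta|\nabla f|^2\preceq\ell^{-2}\int_K\beta .
\end{equation}
\end{lem}
\begin{proof}
Since $m\le cM$, we can choose $4m$ cells of side $D\asymp Hm^{-1/n}$ with $D\ge8h$. Put $t=M/m\asymp(D/h)^n$ and $\Lambda'=\Lambda/C\ge1$. We set $\beta=1$ wherever no other value is given.

If $(p,q)$ is admissible, let the side of $K$ and its distance from the cell boundary both be comparable to $D$. Put $\beta=\Lambda'$ on $K$, and let $f$ fall from $1$ to $0$ with slope $\preceq1/D$. The two integrals in (\ref{eq:wire}) are $\preceq D^{n-2}$ and $\asymp\Lambda'D^n$.

If $s>2/n$, let $K$ be a small cube at the center of the cell. Put $\beta=\Lambda't^{1/p}$ on $K$, and $\beta=t^{-1/q}$ on the $3^n-1$ small cubes around it. Let $f$ be $1$ at the vertices of $K$ and $0$ at all other nodes. The integrals are $\preceq t^{-1/q}h^{n-2}$ and $\Lambda't^{1/p}h^n$.

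At the endpoint take the same $K$, with $\beta=\Lambda't$ on $K$. At nodes whose distance from $K$ in the maximum norm is $jh$, let $f=\max\{0,1-\log(1+j)/\log(D/(4h))\}$. The integrals are $\preceq1/(1+\log t)$ and $\Lambda'th^2$.

In each case (\ref{eq:wire}) follows from the definition of $\ell$. Moreover $[\beta]_{p,F}\preceq\Lambda'$ and $[1/\beta]_{q,F}\preceq1$, because in the last two cases $\beta\ne1$ only on a fraction $\preceq1/t$ of $F$. As $\delta\le H/4$, the coefficient differs from $1$ in $\Sigma_i$ only in the two slabs of height $\delta$ directly above and below $Q_i$. Hence $\Lambda_i\preceq\Lambda'$, and $\Lambda_i\le\Lambda$ if $C$ is large.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:lower}]
(i) Take $\alpha(x)=\beta(x')$. On each simplex every partial derivative of $u\in V_h$ is a difference quotient along an edge of a small cube. Let $u_k$ be the restriction of $u$ to the $k$th horizontal mesh plane, where $k=0$ is the plane of the bottom of $Q_i$. Then
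\[
a(u,u)=\sum_ka_F(u_k,u_k)+\sum_k|u_{k+1}-u_k|_b^2 .
\]
Here $a_F(f,f)=h\int\beta|\nabla f|^2$, taken over the cross section of $\Omega$, and $|f|_b^2$ is a sum of squared nodal values with positive weights. For the functions of Lemma~\ref{lem:wires} we have $|f|_b^2\ge h^{-1}\int_K\beta$. The $4m$ such functions in the cross section of $Q_i$ are orthogonal for both forms. So on their span, $a_F(f,f)\le\lambda|f|_b^2$ with some $\lambda\asymp(h/\ell)^2$.

Let $\mathcal L$ be the operator that represents $a_F$ in the inner product of $|\cdot|_b$, and let $\Pi$ be its spectral projection for $[0,16\lambda]$. For $f$ in the span, $|f-\Pi f|_b\le|f|_b/4$. Define $u$ on the planes that meet $Q_i'$ by
\[
u_0=0,\qquad u_1=\Pi f,\qquad u_{k+1}-2u_k+u_{k-1}=\mathcal Lu_k ,
\]
and by zero on the other planes. Then $u\in\mathcal H_i$. Write an eigenvalue $\mu\le16\lambda$ of $\mathcal L$ as $\mu=4\sinh^2(\varphi/2)$, so that $0<\varphi\le4\sqrt\lambda$. On its eigenspace, $u_k$ and $u_{k+1}-u_k$ are obtained from $\Pi f$ by the factors
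\[
\frac{\sinh k\varphi}{\sinh\varphi}\qquad\text{and}\qquad\frac{\cosh((k+\frac12)\varphi)}{\cosh(\varphi/2)}.
\]
Since $\mu\le\sinh^2\varphi$ and $|k|\le2H/h$, it follows that
\[
\|u\|^2_{Q_i'}\preceq(H/h)\,e^{CH/\ell}|f|_b^2 .
\]
For $0\le k\le1/(20\sqrt\lambda)$ the second factor lies between $1$ and $e^{1/5}<5/4$. Hence $|u_{k+1}-u_k-f|_b\le|f|_b/2$. As $f$ is supported in $F_0$, the nodes in $F_0$ contribute at least $|f|_b^2/4$ to $|u_{k+1}-u_k|_b^2$. For $k<H/h$ this contribution is part of the energy in $Q_i$. Therefore
\[
\|u\|^2_{Q_i}\ge c\,h^{-1}\min\{H,\ell\}\,|f|_b^2 .
\]
The two estimates hold on a space of dimension $4m>m$, and $\min\{1,\ell/H\}\ge e^{-H/\ell}$. The min-max principle gives (i).

(ii) Change the coefficient of (i) to a small constant $\beta_0$ inside the shrunken cubes $Q_j(-\delta)$. Their interiors meet no $\Sigma_i$, so the $\Lambda_i$ are unchanged. For each interior horizontal face of the grid, at height $x_d=z$, and each of its $4m$ cells, let $\psi\in V_h$ equal $f(x')$ at the nodes with $|x_d-z|\le\delta$ and vanish at all other nodes. The supports of these functions have disjoint interiors, and their span $X$ has dimension at least $2mN$. The parts of the support of $\psi$ with $|x_d-z|>\delta$ lie in shrunken cubes. For small $\beta_0$ we thus have
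\[
\|\psi\|^2\le3\delta\int_F\beta|\nabla f|^2\preceq\delta\ell^{-2}\int_K\beta .
\]

Let $u=\sum c_\psi\psi\in X$, and let $u=\sum_{i\ge1}u_i$ with $u_i\in V_i$. Fix $\psi$, and let $u^+$ be the sum of the $u_i$ over the cubes $Q_i$ above the height $z$. On the prism $K\times[z-\delta,z+\delta]$, the function $u^+$ equals $0$ at the bottom and $c_\psi$ at the top. Its energy there is at least $c_\psi^2\int_K\beta/(2\delta)$. This energy is also at most $2^d$ times the sum of the energies of the $u_i$ on the prism. The prisms are disjoint, so
\[
\sum_{i\ge1}\|u_i\|^2\ge c(\ell/\delta)^2\|u\|^2 .
\]
The minimum of the left side over all splittings equals $a((P-P_0)^{-1}u,u)$, cf. \cite[Lemma 2.5]{TW}. So $P-P_0$ has at least $2mN$ eigenvalues that are $\preceq(\delta/\ell)^2$. Some nonzero combination of the corresponding eigenfunctions is $a$-orthogonal to $V_0$, which gives $\lambda_{\min}(P)\preceq(\delta/\ell)^2$. Since $\lambda_{\max}(P)\ge1$, the claim follows.
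\end{proof}

\end{document}
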